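# The Price of Pairwise Statistics in Robust Online Covariance and Sparse Precision Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust estimators of Gaussian graphical models usually process two variables at a time. We determine what this restriction costs, and what is gained by processing $k$ variables at a time. Consider a well-conditioned model with $p$ variables and degree $d$, in which an adversary alters a fraction $\eta$ of each variable. Among all estimators whose limit depends only on $k$-variate marginals, the smallest entrywise bias for the precision matrix is of order $\min\{1,\eta(\sqrt d+d/k)\}$. When this is below a small constant, the smallest Frobenius bias is $\eta\sqrt p\,(1+\sqrt d/k)$, up to a factor $\sqrt{\log(1/\eta)}$ in the first term. If only a fraction $\eta$ of the data vectors is altered, the entrywise rate becomes $\min\{1,\eta(1+d/k^2)\}$, and we determine the Frobenius rate up to constants. We also obtain the corruption thresholds for graph recovery. The lower bounds come from explicit corrupted Gaussian laws with identical $k$-variate marginals.

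## I. Introduction

The zeros of a Gaussian precision matrix describe the conditional independence graph of the variables. When the data come from a network of sensors, each sensor may be attacked at different times, and no data vector need be entirely clean.

The standard response is to estimate each covariance entry robustly from the two variables involved, and then apply a sparse inverse covariance solver [1]–[5]. Yao and Sundaram [1] do this online with a trimmed inner product. For a long initialization phase, they bound the asymptotic Frobenius error of the covariance by $O(p\sqrt\eta)$. Loh and Tan [5] use rank correlations. For well-conditioned models of degree $d$, their analysis gives entrywise precision error $O(\eta d)$. A recent survey [6] expects pairwise methods to suffer under adversarial outliers.

When whole vectors are corrupted, estimators that use all variables jointly can have dimension-free bias [7], [8]. Dimension-dependent lower bounds are known for particular estimators [9], for affine-equivariant mean estimators [10], and for mean estimation under coordinate-level corruption [11]. These results do not say whether better pairwise statistics or a better solver could improve on [1]–[5]. Nor do they say what triples or larger groups of variables would add.

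We answer both questions. Pairwise methods can improve the covariance bound $p\sqrt\eta$ on well-conditioned models to $\min\{\eta p,\sqrt{\eta p}\}$, and no further. The entrywise rate $\eta d$ is optimal among them. With groups of $k$ variables, this rate falls like $1/k$ in the corruption model of [1], and like $1/k^2$ when whole vectors are corrupted. In both cases the gain stops at $k\asymp\sqrt d$, far below the size of a neighborhood.

Several ideas are borrowed. The lower bounds adapt the polynomial method of Nayak and Wu [12] and bounded indistinguishability [13], and measure corruption through couplings as in [11]. The estimator is of minimum-distance type [16], [17]. For the model of [1], our main test uses the classical independence of the sum and difference of two i.i.d. Gaussian vectors. For whole-vector corruption, our test is modeled on the quantum mean estimator of Kothari and O'Donnell [14] and the effective spectral gap lemma [15]. The proofs themselves use no quantum computation.

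## II. Problem Definition

The clean vectors $X_1,X_2,\ldots\in\mathbb R^p$ are i.i.d. $\mathcal N(0,S^*)$. The precision matrix $\theta^*=(S^*)^{-1}$ belongs to
$$\mathcal P=\{\theta:\ I\preceq\theta^{-1}\preceq5I,\ \text{each row of }\theta\text{ has at most }d\text{ nonzero entries}\}.$$
Throughout, $3\le d\le p$, $2\le k\le p$ and, as in [1], $0<\eta<1/32$. Taking $d=p$ removes the sparsity assumption.

An adversary inspects the data and produces $\tilde X_1,\tilde X_2,\ldots$. We use the budgets of [1], imposed on the first $t$ vectors for every $t$.

- Under **$\eta$-corruption**, for each $i,j$, at most $\eta t$ vectors are altered in coordinate $i$ or $j$.
- Under **column corruption**, at most $\eta t$ vectors are altered.
- Under **distributed corruption**, each coordinate is altered at most $\eta t/2$ times.

The last two are special cases of the first.

An estimator $(\hat\theta_t)$ is **$k$-local** if, on every i.i.d. stream whose law has a positive continuous density, it converges in probability to a constant that depends only on the $k$-variate marginals of that law. Rank correlations, median absolute deviations, and trimmed inner products with consistently estimated thresholds are 2-local. They remain so after any continuous processing of the whole matrix. We define locality through limits because the raw empirical marginals of continuous data can be matched by their values to reconstruct the sample.

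An estimator has **bias at most $b$** in a given norm if, for every $\theta^*\in\mathcal P$ and every adversary, the probability that its error exceeds $b$ tends to zero. Let $b_\infty(k)$ and $b_F(k)$ be the infima of such $b$ over $k$-local estimators under $\eta$-corruption, in the entrywise maximum and Frobenius norms. Define $b^{\rm col}_\infty(k)$ and $b^{\rm col}_F(k)$ likewise for column corruption.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are absolute. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $Pf=\int f\,dP$.

## III. Background

Let $\mathcal F_k$ consist of the functions $f:\mathbb R^p\to[-1,1]$ that are sums of bounded continuous functions of at most $k$ coordinates each. Such functions have coordinate degree at most $k$ [18]. For $f\in\mathcal F_k$, the $k$-variate marginals of $P$ determine $Pf$.

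We use the following standard facts. In (F1)–(F3), $f$ is smooth with bounded derivatives.

- **(F1) Gaussian interpolation.** If $X_s\sim\mathcal N(0,S+s\Delta)$, then $\frac{d}{ds}\mathbb Ef(X_s)=\frac12\mathbb E\langle\nabla^2f(X_s),\Delta\rangle$.
- **(F2) Poincaré inequality.** If $X\sim\mathcal N(0,S)$, then $\operatorname{Var}f(X)\le\|S\|\,\mathbb E\|\nabla f(X)\|^2$.
- **(F3) Maurey–Pisier inequality [19].** Let $W$ be Gaussian, and let $W'$ be an independent centered Gaussian with the same covariance. For vector-valued $f$ and convex $\Psi$,
$$\mathbb E\Psi\big(f(W)-\mathbb Ef(W)\big)\le\mathbb E\Psi\big(\tfrac\pi2Df(W)W'\big).$$
- **(F4) Sudakov–Fernique inequality [20].** If two separable Gaussian processes have the same mean function, and the increments of the first have no larger variances, then its expected supremum is no larger.
- **(F5) Jackson's theorem.** An $L$-Lipschitz function on $[-3,3]$ is uniformly within $CL/k$ of a polynomial of degree at most $k$.

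## IV. Online Local Estimation

For $\theta\in\mathcal P$, let $\mathcal U(\theta)$ be the set of laws of vectors $\tilde X$ that can be coupled with $X\sim\mathcal N(0,\theta^{-1})$ so that $\mathbb P(\tilde X_i\ne X_i)\le\eta$ for every $i$. For column corruption, require $\mathbb P(\tilde X\ne X)\le\eta$ instead. Put $\mathcal I(f,\theta)=\{Pf:P\in\mathcal U(\theta)\}$.

A function $f\in\mathcal F_k$ **resolves** $\theta_0,\theta_1$ if every point of $\mathcal I(f,\theta_0)$ is more than $4\eta$ from every point of $\mathcal I(f,\theta_1)$. If there is no such function, the pair is **unresolved**.

**Algorithm 1: Online Local Minimum-Distance Estimator**

1. Fix a smallest Frobenius $c\eta$-net $\theta^1,\ldots,\theta^N\in\mathcal P$, with $c$ small. For each pair that can be resolved, put one resolving function in a list.
2. For each listed $f$, update $\bar f_t=\big((t-1)\bar f_{t-1}+f(\tilde X_t)\big)/t$.
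3. Compute $r_j=\max_f\operatorname{dist}(\bar f_t,\mathcal I(f,\theta^j))$, with $r_j=0$ if the list is empty.
4. Set $w_j=(\eta+\min_lr_l-r_j)_+$ and return $\hat\theta_t=\sum_jw_j\theta^j/\sum_jw_j$.

The output is a continuous function of finitely many averages of functions in $\mathcal F_k$, so it is $k$-local. The number of stored averages does not grow with $t$, but it can be exponential in $pd$. The algorithm serves to show that our lower bounds are attained, and we make no claim of efficiency.

## V. Theoretical Analysis

All proofs are in the Appendix.

### A. Confusable and Unresolved Models

Two covariances $S_0,S_1$ are **confusable** if there are couplings $(X^b,\tilde X^b)$, $b=0,1$, with the following properties.

- $X^b\sim\mathcal N(0,S_b)$ and $\mathbb P(\tilde X^b=X^b)>0$.
- $\tilde X^0$ and $\tilde X^1$ have positive continuous densities and identical $k$-variate marginals.
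- For column corruption, $\mathbb P(\tilde X^b\ne X^b)\le\eta/4$. For distributed corruption, $\mathbb P(\tilde X_i^b\ne X_i^b)\le\eta/4$ for every $i$.

**Lemma 1.** *Let $S_0\succeq2I$ and $0<\tau\le1$. Then $S_0$ and $S_1=S_0+\Delta$ are confusable whenever $\eta$ is at least $C$ times the corresponding entry below.*

| $\Delta$ | Column | Distributed |
|---|---|---|
| $\tau\,\mathbb E[vv^T]$, with $v$ random in $\{0,\pm1\}^p$ | $k^2\tau$ | $k\tau$ |
| $\tau I$ | $k\tau$ | $\tau$ |
| $\tau uu^T$, with $u$ a unit vector | $\tau$ | $\tau\lVert u\rVert_\infty$ |

**Lemma 2.** *Let $t\ge C\eta^{-2}\big(pd\log(p/\eta)+\log(1/\delta)\big)$. With probability at least $1-\delta$, the error of Algorithm 1, in either norm, is at most $\eta$ plus the supremum of the distances between unresolved pairs in $\mathcal P$.*

Confusable pairs give our lower bounds, and bounds on unresolved pairs give our upper bounds. Every upper bound below therefore holds at the finite times of Lemma 2.

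### B. Bias Under $\eta$-Corruption

**Theorem 1.** *For all $p,d,k,\eta$ as above,*
$$b_\infty(k)\asymp\min\Big\{1,\ \eta\Big(\sqrt d+\frac dk\Big)\Big\},\tag{1}$$
$$b_F(k)\gtrsim\eta\sqrt p+\min\Big\{\frac{\eta\sqrt{pd}}k,\ \sqrt{\frac{\eta p}k}\Big\},\tag{2}$$
$$b_F(2)\asymp\min\{\eta\sqrt{pd},\ \sqrt{\eta p}\}.\tag{3}$$
*There is an absolute $c_0\in(0,1)$ such that, if $\eta(\sqrt d+d/k)\le c_0$, then*
$$\eta\sqrt p\Big(1+\frac{\sqrt d}k\Big)\lesssim b_F(k)\lesssim\eta\sqrt p\Big(\sqrt{\log(1/\eta)}+\frac{\sqrt d}k\Big).\tag{4}$$
*The lower bounds already hold under distributed corruption.*

By (1), the condition for (4) describes, up to a constant, the range in which individual entries can be estimated nontrivially. The two sides of (4) agree up to constants when $k\le\sqrt{d/\log(1/\eta)}$.

Inversion changes Frobenius distances by at most a factor of 25 on the convex hull of $\mathcal P$. Hence all our Frobenius results also hold for estimating $S^*$.

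The construction also applies to the covariance estimator of [1] with a fixed initialization time. Each of its entries uses the history of only two variables. That entry therefore has the same law under the two i.i.d. corrupted streams of a confusable pair. At every time, its root-mean-square Frobenius error is at least $\frac12\|S_0-S_1\|_F$ under one of these streams.

### C. Bias Under Column Corruption

**Theorem 2.** *For all $p,d,k,\eta$ as above,*
$$b^{\rm col}_\infty(k)\asymp\min\Big\{1,\ \eta\Big(1+\frac d{k^2}\Big)\Big\},\tag{5}$$
$$b_F^{\rm col}(k)\asymp\eta+\frac{\eta\sqrt p}k+\min\Big\{\frac{\eta\sqrt{pd}}{k^2},\ \frac{\sqrt{\eta p}}k\Big\}.\tag{6}$$

For pairwise estimators, column corruption is thus as harmful as general $\eta$-corruption. The models separate as $k$ grows. Under column corruption, entrywise bias $O(\eta)$ is possible exactly when $k\gtrsim\sqrt d$. Frobenius bias $O(\eta)$ is possible exactly when $k\gtrsim\sqrt p$, however sparse the graph is.

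### D. Graph Recovery

An estimator **recovers the graph** if it converges in probability to the adjacency matrix against every adversary.

**Corollary 1.** *Restrict $\mathcal P$ to matrices whose nonzero off-diagonal entries have magnitude at least $\kappa$, where $0<\kappa\le1/(14000\sqrt d)$. Put*
$$\eta^*=\frac{\kappa}{\sqrt d+d/k}\ \text{ for }\eta\text{-corruption},\qquad \eta^*=\frac{\kappa}{1+d/k^2}\ \text{ for column corruption}.$$
*If $\eta\le c\eta^*$, some $k$-local estimator recovers the graph throughout this class. If $\eta\ge C\eta^*$, none does.*

For $\kappa\asymp d^{-1/2}$, pairwise methods tolerate corruption of order $d^{-3/2}$. Groups of $\sqrt d$ variables raise this to $d^{-1}$ under $\eta$-corruption, and to $d^{-1/2}$ under column corruption.

## VI. Examples

The following instances give the lower bounds.

### One Hidden Edge

Let $m$ be the largest power of two with $m\le d-2$, and let $J=\{3,\ldots,m+2\}$. Let $H$ be the symmetric orthogonal Sylvester–Hadamard matrix on $J$, with entries $\pm m^{-1/2}$, extended by zeros. With $u=\mathbf 1_J/\sqrt m$, $a=e_1+e_2$ and $0<\gamma\le1$, set
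$$\theta_0=\tfrac13I+\tfrac1{30}(H+au^T+ua^T),\qquad S_0=\theta_0^{-1},\qquad S_1=S_0+\gamma uu^T.$$
The matrix in parentheses has norm at most $1+\sqrt2$, so $2I\preceq S_0\preceq4I$. By the Sherman–Morrison formula,
$$\theta_1=S_1^{-1}=\theta_0-\gamma'yy^T,\qquad y=\theta_0u,\qquad\gamma/2\le\gamma'\le\gamma.$$
The vector $y$ is supported on $\{1,2\}\cup J$, with $\|y\|\le1/2$ and $y_1=y_2=1/30$. Thus $\theta_0,\theta_1\in\mathcal P$, and
$$(\theta_0)_{12}=0,\qquad|(\theta_1)_{12}|\ge\gamma/1800.$$
In both matrices, every other off-diagonal entry on $\{1,2\}\cup J$ has magnitude at least $1/(30\sqrt m)-\gamma/4$.

### Many Weak Blocks

For $0<\tau\le1$, let $m=\min\{d,\lfloor1/\tau\rfloor\}$, and choose $\lfloor p/m\rfloor$ disjoint blocks $J_l$ of size $m$. Set
$$S_0=2I,\qquad S_1=2I+\tau\sum_l\mathbf 1_{J_l}\mathbf 1_{J_l}^T.$$
Both inverses lie in $\mathcal P$. The difference $S_1-S_0$ equals $\tau\mathbb E[vv^T]$, where $v$ has an independent random sign on each block. Moreover,
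$$\|S_1-S_0\|_F\ge\tau\sqrt{pm/2}\gtrsim\min\{\tau\sqrt{pd},\sqrt{\tau p}\}.$$

## VII. Conclusion and Future Work

We determined the optimal bias of pairwise covariance and precision estimators, and showed how it decreases with the number of variables processed together. Two gaps remain for the Frobenius norm under $\eta$-corruption with growing $k$. One is the factor $\sqrt{\log(1/\eta)}$ in (4). The other is the range $\eta(\sqrt d+d/k)>c_0$, where we do not know whether (2) is tight. It is also open whether the full tradeoff can be attained efficiently.

## Appendix

### A. Proof of Lemma 1

Let $\varphi$ and $\varphi_p$ be the standard normal densities on $\mathbb R$ and $\mathbb R^p$. For $s\in[0,1]$, write
$$P_s=\mathcal N(0,S_0+s\Delta)=R_s*\varphi_p,\qquad R_s=\mathcal N(0,S_0+s\Delta-I).$$

**Direct couplings.** Suppose standard Gaussian noise is added to each of two jointly distributed vectors $V,V'$. Conditionally on $(V,V')$, couple the resulting coordinates maximally and independently. Then coordinate $i$ differs with probability at most $\mathbb E|V_i-V_i'|$, and all coordinates agree with positive probability. We call this the *shift coupling*. We also use that $\mathcal N(0,1)$ and $\mathcal N(0,1+\tau)$ are within total variation distance $\tau$.

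For the third row, represent $P_0$ as the law of $V+gu+Z$, where $V\sim\mathcal N(0,S_0-I-uu^T)$, $g\sim\mathcal N(0,1)$ and $Z\sim\varphi_p$ are independent. Changing the variance of $g$ to $1+\tau$ gives $P_1$. A maximal coupling of the two scalars gives the column entry. The shift coupling of $V+gu$ and $V+\sqrt{1+\tau}\,gu$ gives the distributed entry.

For the distributed entry of the second row, maximally couple each noise coordinate with one of variance $1+\tau$. In these three cases, both corrupted laws are $P_1$.

**Matching marginals.** For $v\in\{0,\pm1\}^p$ and $\alpha\in\mathbb R$, define product densities $Q^1_{v,\alpha}$ and $Q^2_{v,\alpha}$. Their $i$-th factor is $\varphi$ if $v_i=0$. Otherwise it is
$$(\cos\alpha+h(z)\sin\alpha)^2\varphi(z),\tag{7}$$
where $h(z)=v_iz$ for $Q^1$, and $h(z)=(z^2-1)/\sqrt2$ for $Q^2$. These are probability densities because $h$ has mean zero and variance one.

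Let $q=\sum_iv_i^2(z_i^2-1)$ and $r=\sum_{i\ne j}v_iv_jz_iz_j$. At $\alpha=0$,
$$\partial_\alpha^2Q^1_{v,\alpha}=(4r+2q)\varphi_p,\qquad\partial_\alpha Q^2_{v,\alpha}=\sqrt2\,q\varphi_p.$$
Since $(v\cdot\nabla)^2\varphi_p=(r+q)\varphi_p$, we obtain, again at $\alpha=0$,
$$(v\cdot\nabla)^2\varphi_p=\tfrac14\partial^2_\alpha Q^1_{v,\alpha}+\tfrac1{2\sqrt2}\partial_\alpha Q^2_{v,\alpha},\qquad\sum_i\partial_i^2\varphi_p=\tfrac1{\sqrt2}\partial_\alpha Q^2_{\mathbf 1,\alpha}.\tag{8}$$

Fix a real Schwartz function $\chi$ with $\int\chi(\alpha)e^{\mathrm i\xi\alpha}d\alpha=1$ for $|\xi|\le2$. Put $\chi_k(\alpha)=k\chi(k\alpha)$. Every trigonometric polynomial $T$ of degree at most $2k$ satisfies
$$T^{(l)}(0)=(-1)^l\int T(\alpha)\chi_k^{(l)}(\alpha)\,d\alpha.\tag{9}$$
For $l=1,2$, scaling gives $\int|\chi_k^{(l)}|\le Ck^l$ and $\int|\alpha\chi_k^{(l)}|\le Ck^{l-1}$.

Each $k$-variate marginal density of $Q^j_{v,\alpha}$ is a trigonometric polynomial in $\alpha$ of degree at most $2k$. Convolution preserves equality of $k$-variate marginals. Also, by (F1),
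$$P_1-P_0=\frac12\int_0^1R_s*\sum_{i,j}\Delta_{ij}\partial_i\partial_j\varphi_p\,ds.$$
Substituting (8) and (9) shows that $P_1-P_0$ has the same $k$-variate marginals as $\int R_s*Q^j_{v,\alpha}\,d\pi$, for a signed measure $\pi$ on the labels $(s,v,j,\alpha)$. In the first row of the table,
$$\int d|\pi|\le Ck^2\tau,\qquad\int|\alpha|\,d|\pi|\le Ck\tau.$$
In the second row, $\int d|\pi|\le Ck\tau$.

The positive and negative parts $\pi_\pm$ have the same mass $\mu$, since $P_1-P_0$ has mass zero. Hence
$$\tilde P_0=\frac{P_0+\int R_s*Q^j_{v,\alpha}\,d\pi_+}{1+\mu},\qquad\tilde P_1=\frac{P_1+\int R_s*Q^j_{v,\alpha}\,d\pi_-}{1+\mu}$$
are probability laws with identical $k$-variate marginals. Their densities are positive and continuous because the covariance of $R_s$ is at least $I$. Each leaves the clean vector unchanged with probability at least $1/(1+\mu)$. This proves the remaining column entries.

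**Counting altered coordinates.** It remains to prove the distributed entry of the first row. Since $\Delta\succeq0$ and $\Delta_{ii}\le\tau$, the shift coupling of any $P_s$ and $P_{s'}$ alters each coordinate with probability at most $\sqrt\tau$. If $k^2\tau>1$, this is at most $k\tau$, and the direct coupling of $P_0$ with $P_1$ suffices.

Suppose $k^2\tau\le1$. The density (7) has Hellinger affinity at least $|\cos\alpha|$ with $\varphi$. Its total variation distance from $\varphi$ is therefore at most $|\sin\alpha|\le|\alpha|$. So $R_s*Q^j_{v,\alpha}$ can be coupled with $P_s$, with each coordinate differing with probability at most $|\alpha|$.

Glue this coupling to the shift coupling of $P_s$ with $P_b$, and use it on the added component of $\tilde P_b$. Each coordinate is altered with probability at most
$$\int(|\alpha|+\sqrt\tau)\,d|\pi|\le C(k\tau+k^2\tau^{3/2})\le2Ck\tau.\qquad\blacksquare$$

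### B. Proof of the Lower Bounds and Corollary 1

Let $S_0,S_1$ be confusable, with inverses $\theta_0,\theta_1\in\mathcal P$. A $k$-local estimator has the same limit on the two i.i.d. corrupted streams. This limit is at least half the distance between $\theta_0$ and $\theta_1$ away from one of them.

To respect the budget at every time, let the adversary apply the coupling independently to each vector, and stop permanently just before the budget would be exceeded. Without stopping, each corruption counter grows at mean rate at most $\eta/4$. By the strong law of large numbers, there is a $K$ such that, with positive probability, all counters stay below $K+\eta t/2$ forever. Preceding this event by $\lceil2K/\eta\rceil$ unaltered vectors shows that, with positive probability, the adversary never stops.

On that event the estimator sees the i.i.d. stream. Its bias is therefore at least half the distance between $\theta_0$ and $\theta_1$. (If the budget is imposed only for large $t$, no stopping is needed.) We now apply Lemma 1.

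*Entrywise bounds.* In the hidden-edge example, $\Delta=\gamma uu^T=(\gamma/m)\mathbf 1_J\mathbf 1_J^T$ and $m\ge d/6$. By the first and third rows, the pair is confusable under distributed corruption if $\gamma\le c\eta(\sqrt d+d/k)$. It is confusable under column corruption if $\gamma\le c\eta(1+d/k^2)$. The largest permitted $\gamma\le1$ gives the lower bounds in (1) and (5).

*Frobenius bounds.* For distributed corruption, use the block example with $\tau=c\eta/k$, and the pair $2I,(2+c\eta)I$. This proves (2), which implies the lower bounds in (3) and (4). For column corruption, use the block example with $\tau=c\eta/k^2$, the pair $2I,(2+c\eta/k)I$, and the pair $2I,2I+c\eta e_1e_1^T$. This proves the lower bound in (6).

*Corollary 1.* Take $\gamma=1800\kappa$ in the hidden-edge example. Both models have all edge weights at least $\kappa$ in magnitude, and their graphs differ in the edge $\{1,2\}$. They are confusable when $\eta\ge C\eta^*$, so recovery is impossible by the same argument.

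If $\eta\le c\eta^*$, the upper bounds in (1) and (5) give bias below $\kappa/3$. Apply to each off-diagonal $|\hat\theta_{ij,t}|$ a continuous function equal to 0 below $\kappa/3$ and to 1 above $2\kappa/3$. The result is $k$-local and recovers the graph. $\blacksquare$

### C. Proof of Lemma 2

Counting supports and using a volume bound gives $\log N\le Cpd\log(p/\eta)$. Let $\theta^{j^*}$ be a net point nearest to $\theta^*$. The Kullback–Leibler divergence between two models in $\mathcal P$ is at most $C$ times their squared Frobenius distance. By Pinsker's inequality, the Gaussian laws of $\theta^*$ and $\theta^{j^*}$ are within total variation distance $\eta/4$.

Fix a listed $f$. Let $\Xi(X_1,\ldots,X_t)$ be the supremum of $\bar f_t$ over all corruptions allowed at time $t$. By continuity, rational replacement values suffice, so $\Xi$ is measurable and near-optimal corruptions can be chosen measurably. Changing one clean vector changes $\Xi$ by at most $2/t$.

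Under $\theta^{j^*}$, a uniformly chosen vector of a corrupted sample has its law in $\mathcal U(\theta^{j^*})$. Hence $\mathbb E\Xi\le\sup\mathcal I(f,\theta^{j^*})$. By coupling the clean vectors, replacing $\theta^{j^*}$ with $\theta^*$ changes $\mathbb E\Xi$ by at most $\eta/2$. McDiarmid's inequality then gives
$$\mathbb P\big(\bar f_t>\sup\mathcal I(f,\theta^{j^*})+\eta\big)\le e^{-t\eta^2/8}.$$
The same holds for $-f$, and $\mathcal I(f,\theta^{j^*})$ is an interval because $\mathcal U(\theta^{j^*})$ is convex. Thus $r_{j^*}\le\eta$ with probability at least $1-2N^2e^{-t\eta^2/8}\ge1-\delta$.

On this event, $w_j>0$ implies $r_j<2\eta$. No listed function then resolves $\theta^j,\theta^{j^*}$, so this pair is unresolved. The claim follows from the triangle inequality. $\blacksquare$

### D. Proof of the Upper Bounds in Theorem 1

By Lemma 2, it suffices to bound the distance between an unresolved pair $\theta_0,\theta_1$. Here and in Appendix E, divide the data by $\sqrt5$, so that $I/5\preceq S_b\preceq I$. This changes only constants. Write
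$$P_b=\mathcal N(0,S_b),\quad\Delta=S_1-S_0,\quad A=\theta_0-\theta_1=\theta_0\Delta\theta_1,\quad F=\|A\|_F.$$
The symmetric matrix $A$ has at most $2d$ nonzero entries per row. Since $\Delta=S_0AS_1$,
$$\|A\|\le4,\qquad\|\Delta\|_F\le F,\qquad\langle A,\Delta\rangle=\|S_0^{1/2}AS_1^{1/2}\|_F^2\ge F^2/25.\tag{10}$$

Set $m=2d$, $\omega=1/12$ and $L=2\sqrt m/\omega$. Let $\phi(y)=\sin(\omega y)/\omega$, applied coordinatewise to vectors. For an odd $n\le\min\{k-1,\sqrt m\}$, define a scaled Chebyshev polynomial $g$ of degree $n$ by
$$g(L\sin\vartheta)=(L/n)\sin n\vartheta.$$
Then $g'(L\sin\vartheta)=\cos n\vartheta/\cos\vartheta$. For $|\vartheta|\le\pi/6$, we have $|\cos n\vartheta-\cos\vartheta|\le n^2\vartheta^2/2$ and $|\vartheta|\le\frac\pi3|\sin\vartheta|$. Hence, for $|y|\le L/2$,
$$|g(y)|\le L/n,\qquad|g'(y)|\le2,\qquad|g'(y)-1|\le\omega^2y^2/4.\tag{11}$$
Unless stated otherwise, $n$ is the largest permitted value, so
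$$L/n\lesssim1+\sqrt d/k,\qquad L^2/n\lesssim\sqrt d+d/k.$$
If a unit vector $u$ has at most $m$ nonzero entries, then $|u\cdot\phi(x)|\le L/2$ for every $x$.

**Proof of (1).** Fix a set $J$ of at most $m$ coordinates. Let $\lambda=\|\Delta_{JJ}\|$, and choose a unit vector $u$ supported on $J$ with $|u^T\Delta u|=\lambda$. Put
$$U=u\cdot\phi(x),\qquad f(x)=\int_0^Ug(y)\,dy.$$
This function has coordinate degree at most $n+1\le k$, and $|f|\le L^2/(2n)$. Changing coordinate $i$ changes $f$ by at most $2L|u_i|/(n\omega)$. These bounds sum to at most $L^2/n$, so corruption changes each $P_bf$ by at most $\eta L^2/n$. Since the pair is unresolved,
$$|P_1f-P_0f|\le4\eta L^2/n.$$

Let $a_i=u_i\cos(\omega x_i)$ and $U'=\sum_iu_i\Delta_{ii}\phi''(x_i)$. Then
$$\langle\nabla^2f,\Delta\rangle=g'(U)\,a^T\Delta a+g(U)U'.$$
Under any centered Gaussian with covariance at most $I$, both $U$ and $U'$ have mean zero. By (F2), $\mathbb EU^2\le1$ and $\mathbb EU'^2\le\omega^4\lambda^2$. Also $\|a\|\le1$, $\mathbb E\|a-u\|^2\le\omega^4$ and $|g(U)|\le2|U|$. Therefore
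$$\mathbb E\big|\langle\nabla^2f,\Delta\rangle-u^T\Delta u\big|\le(\tfrac14+2+2)\omega^2\lambda\le\lambda/2.$$
By (F1), $|P_1f-P_0f|\ge\lambda/4$. It follows that $\|\Delta_{JJ}\|\lesssim\eta(\sqrt d+d/k)$.

Finally, take $J$ to be the union of the supports of $\theta_0e_i$ and $\theta_1e_j$. Then $|A_{ij}|\le25\|\Delta_{JJ}\|$. Together with $|A_{ij}|\le4$, this proves (1).

**Proof of (4).** Let $A_i$ be the $i$-th row of $A$, and now set $a_i=\|A_i\|$ and $g_i(y)=a_ig(y/a_i)$. Zero rows are omitted. Note that $\sum_ia_i\le\sqrt pF$. With an independent $X'\sim P_0$, define
$$f(x)=\mathbb E_{X'}\sum_i\phi(x_i-X_i')\,g_i\big(A_i\cdot\phi(x+X')\big).\tag{12}$$
This function has coordinate degree at most $n+1\le k$, and $\|f\|_\infty\le C(L/n)\sqrt pF$.

*Step 1: clean data.* Put $W=X-X'$ and $Y=X+X'$. If $X\sim P_0$, then $W$ and $Y$ are independent, so $P_0f=0$.

If $X\sim P_1$, both vectors have covariance $\Sigma=S_0+S_1$, and their cross-covariance is $\Delta$. Interpolate the cross-covariance from $0$ to $\Delta$, keeping $\Sigma$ fixed. With $U_i=A_i\cdot\phi(Y)/a_i$, (F1) gives
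$$P_1f=\int_0^1\sum_{i,j}A_{ij}\Delta_{ij}\,\mathbb E_s\big[\phi'(W_i)g'(U_i)\phi'(Y_j)\big]\,ds.$$
The second moments of $W_i$, $Y_j$ and $U_i$ are at most 2, the last by (F2). By (11), each expectation is within $\frac52\omega^2$ of 1. Using (10),
$$P_1f-P_0f\ge F^2/25-\tfrac52\omega^2F^2\ge F^2/50.\tag{13}$$

*Step 2: splitting the effect of corruption.* Let $X\sim P_b$ and $\mathbb P(\tilde X_i\ne X_i)\le\eta$ for all $i$, with $X'$ independent of $(X,\tilde X)$. Put $\varepsilon=\phi(\tilde X+X')-\phi(Y)$, so that $\mathbb E|\varepsilon_j|\le2\eta/\omega$. On the box $\mathcal T_Y=\{z:\|\phi(Y)+z\|_\infty\le1/\omega\}$, which contains $\varepsilon$, define
$$\rho_i(z)=g_i\big(A_i\cdot(\phi(Y)+z)\big)-g_i\big(A_i\cdot\phi(Y)\big).$$
Write $\phi(W)=\nu+\xi$, where $\nu=\mathbb E[\phi(W)\mid Y]$. Corrupting the outer factors $\phi(x_i-X_i')$ in (12) changes the expectation by at most $C\eta(L/n)\sum_ia_i$. Thus
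$$|\mathbb Ef(\tilde X)-P_bf|\le C\eta(L/n)\sqrt pF+|\mathbb E\,\nu\cdot\rho(\varepsilon)|+|\mathbb E\,\xi\cdot\rho(\varepsilon)|.\tag{14}$$

*Step 3: the conditional mean.* For $b=0$, we have $\nu=0$. For $b=1$, the conditional mean of $W$ is $\Delta\Sigma^{-1}Y$. Since $\phi$ is odd and 1-Lipschitz, $|\nu_i|\le|(\Delta\Sigma^{-1}Y)_i|$. Hence $\mathbb E\|\nu\|^2\le\operatorname{tr}(\Delta\Sigma^{-1}\Delta)\le\frac52F^2$.

By (11) and $\|A_i\|_1\le\sqrt m\,a_i$,
$$\mathbb E\rho_i(\varepsilon)^2\le(4a_iL/n)\,\mathbb E|A_i\cdot\varepsilon|\le4a_i^2\eta L^2/n.$$
By Cauchy–Schwarz, the middle term of (14) is at most $CF^2\sqrt{\eta L^2/n}$. This is at most $F^2/100$ when $c_0$ is small enough.

*Step 4: the fluctuation.* Put $\lambda_j=6a_j\sqrt{2\log(1/\eta)}$. Condition on $Y$ and define the convex function
$$\Psi(w)=\sup_{z\in\mathcal T_Y}\Big\{w\cdot\rho(z)-\sum_j\lambda_j|z_j|\Big\}.$$
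However $\varepsilon$ depends on $W$, we have
$$\pm\xi\cdot\rho(\varepsilon)\le\Psi(\pm\xi)+\sum_j\lambda_j|\varepsilon_j|.$$

The conditional covariance of $W$ is at most $2I$, and $|\phi'|\le1$. So (F3) replaces $\pm\xi$ by a mixture of centered Gaussians with covariances at most $\frac{\pi^2}2I\preceq9I$. By Jensen's inequality, $\mathbb E\Psi(\pm\xi)\le\mathbb E\Psi(3G)$, where $G$ is standard Gaussian.

By (11), $\|\rho(z)-\rho(z')\|\le2\|A(z-z')\|$. Applying (F4),
$$\mathbb E\Psi(3G)\le\mathbb E\sup_{\|z\|_\infty\le2/\omega}\Big\{6G^TAz-\sum_j\lambda_j|z_j|\Big\}=\frac2\omega\sum_j\mathbb E\big(6|A_j\cdot G|-\lambda_j\big)_+\le\frac{12\eta}\omega\sum_ja_j.$$
The last inequality uses $\mathbb E(|G_1|-s)_+\le e^{-s^2/2}$ for $s\ge0$. Averaging over $Y$, the last term of (14) is at most $C\eta\sqrt{\log(1/\eta)}\sqrt pF$.

*Step 5: conclusion.* Since the pair is unresolved, some corrupted expectations of $f$ under the two models differ by at most $4\eta\|f\|_\infty$. Combining this with (13) and (14) for $b=0,1$,
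$$F^2/50\le F^2/100+C\eta\sqrt pF\big(L/n+\sqrt{\log(1/\eta)}\big).$$
This proves (4).

**Proof of (3).** Take $n=1$ in (12), so that $f(x)=\mathbb E_{X'}[\phi(x-X')^TA\phi(x+X')]$. Inequality (13) holds without any condition on $\eta d$.

First, $\|f\|_\infty\le C\sum_{ij}|A_{ij}|\le C\sqrt{pd}\,F$. Each term involves at most two coordinates, so corruption changes the expectation by at most $C\eta\sqrt{pd}\,F$. With (13), this gives $F\lesssim\eta\sqrt{pd}$.

Second, $\|f\|_\infty\le Cp$ by (10). The changes in $\phi(W)$ and $\phi(Y)$ have mean squared norm at most $C\eta p$. By (F2), $\mathbb E\|A\phi(W)\|^2$ and $\mathbb E\|A\phi(Y)\|^2$ are at most $2F^2$. Expanding the bilinear form, corruption changes the expectation by at most $C(\sqrt{\eta p}\,F+\eta p)$. With (13), this gives $F\lesssim\sqrt{\eta p}$. $\blacksquare$

### E. Proof of the Upper Bounds in Theorem 2

We first approximate a function of a quadratic form by a member of $\mathcal F_k$. Let $\Lambda(y)=(1-|y|)_+$.

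**Lemma 3.** *Let $B$ be a symmetric $m\times m$ matrix. Let $\sigma_i,\beta,\ell>0$ and $q\in\mathbb R$ satisfy $\sum_i\sigma_i^2\le\beta^2$ and $|q|\le\beta^2$. There is $f\in\mathcal F_k$ such that, for every $x\in\mathbb R^m$,*
$$\Big|f(x)-\Lambda\Big(\frac{x^TBx-q}\ell\Big)\Big|\le\frac2\beta\Big(\|x\|^2+\sum_i\Big(2+\frac{x_i^2}{\sigma_i^2}\Big)(Bx)_i^2\Big)^{1/2}+\frac{C\beta^2}{k\ell}.$$

*Proof.* Let $U=(I+B^2)^{-1/2}$ and $D=\operatorname{diag}\big((1+x_i^2/\sigma_i^2)^{-1/2}\big)$. Define
$$M=\begin{pmatrix}-q/\beta^2&0&(Dx)^T/\beta\\0&UBU&-UD\\Dx/\beta&-DU&0\end{pmatrix},\qquad w=\frac1\beta\begin{pmatrix}0\\U^{-1}x\\D^{-1}Bx\end{pmatrix}.$$
The matrix $M$ is symmetric. Each block has norm at most 1, so $\|M\|\le3$. Each entry is a bounded continuous function of at most one coordinate of $x$. If $e_0$ is the first basis vector, direct multiplication gives
$$M(e_0+w)=\mu e_0,\qquad\mu=(x^TBx-q)/\beta^2.$$

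Let $h(y)=\Lambda(\beta^2y/\ell)$. For every $y$,
$$|\mu|\,|h(y)-h(\mu)|\le|y-\mu|.$$
If $|\mu|\le\ell/\beta^2$, this follows from the Lipschitz constant of $h$. Otherwise $h(\mu)=0$ and $h(y)\le(1-|y|/|\mu|)_+$.

Since $(M-\mu I)(e_0+w)=-\mu w$, the spectral theorem gives
$$\|(h(M)-h(\mu)I)(e_0+w)\|\le\|w\|.$$
For $\mu=0$ the left side is zero. As $e_0^Tw=0$ and $\|h(M)\|\le1$, we obtain $|e_0^Th(M)e_0-h(\mu)|\le2\|w\|$. This is the first error term in the statement.

By (F5) and a rescaling, there is a polynomial $r$ of degree at most $k$ with $|r|\le1$ and $|r-h|\le C\beta^2/(k\ell)$ on $[-3,3]$. The function $f(x)=e_0^Tr(M)e_0$ is bounded by 1. It is a linear combination of products of at most $k$ entries of $M$, so it lies in $\mathcal F_k$. $\blacksquare$

Let $\mathcal D(S,S')$ be the supremum of $|\mathcal N(0,S)f-\mathcal N(0,S')f|$ over $f\in\mathcal F_k$. Column corruption changes each expectation by at most $2\eta$. An unresolved pair therefore has $\mathcal D(S_0,S_1)\le8\eta$, and so do its restrictions to any set of coordinates.

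**Lemma 4.** *Let $0\prec S_0,S_1\preceq I$ be $m\times m$ matrices with $\mathcal D(S_0,S_1)\le8\eta$, and let $\Delta=S_1-S_0$. For every symmetric $H$,*
$$|\langle H,\Delta\rangle|\le C\eta\Big[\Big(1+\frac{\sqrt m}k\Big)\|H\|_F+\frac m{k^2}\|H\|\Big].$$

*Proof. Step 1: a nuclear norm bound.* Put $\epsilon=8\eta$. The tests $\cos x_i$ give $|\Delta_{ii}|\le4\epsilon$.

For symmetric $O$ with $\|O\|\le1$, the function $m^{-1}\sum_{ij}O_{ij}\cos((x_i-x_j)/2)$ lies in $\mathcal F_2$. Define
$$(V_b)_{ij}=\big(2(S_b)_{ij}-(S_b)_{ii}-(S_b)_{jj}\big)/8.$$
By duality, the entrywise exponentials of $V_0$ and $V_1$ differ by at most $m\epsilon$ in nuclear norm.

Entrywise multiplication by a positive semidefinite matrix with diagonal at most 1 is a contraction in nuclear norm. Hence entrywise multiplication by $V_b$ has norm at most $1/2$. Expanding the exponentials, the terms of order at least two contribute at most
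$$\sum_{l\ge2}\frac{l\,2^{1-l}}{l!}\|V_1-V_0\|_*=(\sqrt e-1)\|V_1-V_0\|_*\le\tfrac23\|V_1-V_0\|_*.$$
So $\|V_1-V_0\|_*\le3m\epsilon$. With the bound on the diagonal, $\|\Delta\|_*\le16m\epsilon$.

*Step 2: amplification.* The class $\mathcal F_k$ is translation invariant. Adding the same independent Gaussian noise to both models therefore cannot increase $\mathcal D$.

Let $N=\lfloor1/(4\epsilon)\rfloor\ge1/(64\eta)$ and $K=N\Delta$. Write $\Delta_\pm$ and $K_\pm$ for the positive and negative parts. For $0\le j\le N$, the matrices $\Gamma_j=(N-j)\Delta_-+j\Delta_+$ are positive semidefinite, and $S_0+\Gamma_{j+1}=S_1+\Gamma_j$ for $j<N$. By the triangle inequality,
$$\mathcal D(S_0+K_-,S_0+K_+)\le N\epsilon\le1/4.\tag{15}$$
Step 1 also gives $T:=m+\|K\|_*\le5m$.

*Step 3: a quadratic test.* Put $B=K_+(I+K_+)^{-1}$, $V=\operatorname{tr}(BK_+)$ and $q=\operatorname{tr}(BS_0)$. We claim that $V\le C(1+m/k^2)$, and may assume $V>0$. Note that $\operatorname{tr}(B^2(I+K_+))=V$.

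Let $X_\pm=X+Z_\pm$, where $X\sim\mathcal N(0,S_0)$ and $Z_\pm\sim\mathcal N(0,K_\pm)$ are independent. Then
$$X_\pm^TBX_\pm-q=Z_\pm^TBZ_\pm+\zeta_\pm,\qquad\mathbb E\zeta_\pm^2\le2\|B\|_F^2+4\operatorname{tr}(B^2K_\pm)\le6V.$$
We have $BZ_-=0$. If $s_j\ge0$ are the eigenvalues of $BK_+$, then $\sum_js_j=V$, and
$$\mathbb E\Lambda(4Z_+^TBZ_+/V)\le\mathbb Ee^{-4Z_+^TBZ_+/V}=\prod_j(1+8s_j/V)^{-1/2}\le1/3.$$
Since $\Lambda$ is 1-Lipschitz, the function $h(x)=\Lambda(4(x^TBx-q)/V)$ satisfies
$$\mathbb Eh(X_-)-\mathbb Eh(X_+)\ge2/3-20/\sqrt V.$$

*Step 4: making the test local.* Put $\rho=\sqrt{V/T}$. Apply Lemma 3 to $B/\rho$ and $q/\rho$, with
$$\sigma_i^2=1+(K_++K_-)_{ii},\qquad\beta=100\sqrt T,\qquad\ell=V/(4\rho).$$
Its hypotheses hold because $\sum_i\sigma_i^2=T$ and $|q|\le\sqrt{mV}\le\rho T$.

For $x=X_\pm$, we have $\mathbb E\|x\|^2\le T$ and $\mathbb E\|Bx\|^2\le V$. Gaussian fourth moments give $\mathbb Ex_i^2(Bx)_i^2\le3\sigma_i^2\mathbb E(Bx)_i^2$. The resulting $f\in\mathcal F_k$ thus satisfies
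$$\mathbb E|f(X_\pm)-h(X_\pm)|\le\frac{2\sqrt6}{100}+\frac Ck\sqrt{\frac TV}.$$
By (15),
$$\frac14\ge\frac23-\frac1{10}-\frac{20+C\sqrt m/k}{\sqrt V},$$
which proves the claim.

Exchanging $S_0$ and $S_1$ gives the same bound for $K_-$. The eigenvalues $\lambda_j$ of $K$ therefore satisfy
$$\sum_j\frac{\lambda_j^2}{1+|\lambda_j|}\le C\Big(1+\frac m{k^2}\Big).$$
Split $K=K'+K''$, where $K'$ contains the eigenvalues with $|\lambda_j|\le1$. Both $\|K'\|_F^2$ and $\|K''\|_*$ are at most $C(1+m/k^2)$. Pairing with $H$ and dividing by $N$ proves the lemma. $\blacksquare$

**Proof of (5).** Apply Lemma 4 to the symmetric part of $(\theta_0e_i)(\theta_1e_j)^T$. It is supported on at most $2d$ coordinates and has Frobenius norm at most 25. This gives $|A_{ij}|\lesssim\eta(1+d/k^2)$, and $|A_{ij}|\le4$ by (10).

**Proof of (6).** Taking $H=A$ and $m=p$ in Lemma 4, and using (10), gives $F^2\lesssim\eta(1+\sqrt p/k)F+\eta p/k^2$. Hence
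$$F\lesssim\eta+\eta\sqrt p/k+\sqrt{\eta p}/k.\tag{16}$$

To use sparsity, order the variables by decreasing row norm, so that $\|A_i\|\le F/\sqrt i$. Let $m_0=\min\{p,k^2\}$ and $m_l=\min\{p,2m_{l-1}\}$, stopping at $p$. Let $A^{(l)}$ be the leading $m_l\times m_l$ block of $A$, extended by zeros. Lemma 4 gives $|\langle A^{(0)},\Delta\rangle|\le C\eta F$.

By Cauchy–Schwarz, a matrix with at most $2d$ nonzero entries per column has operator norm at most $\sqrt{2d}$ times its largest row norm. For $l\ge1$, the difference $A^{(l)}-A^{(l-1)}$ is one such matrix plus the transpose of another. Both consist of entries from rows of $A$ beyond $m_{l-1}$. The difference therefore has operator norm at most $4F\sqrt{d/m_l}$, and Lemma 4 gives
$$|\langle A^{(l)}-A^{(l-1)},\Delta\rangle|\le C\eta F\sqrt{m_l}\,\big(1/k+\sqrt d/k^2\big).$$
Since $\sum_l\sqrt{m_l}\le C\sqrt p$, summing and using (10) yields
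$$F\lesssim\eta+\eta\sqrt p/k+\eta\sqrt{pd}/k^2.$$
Together with (16) and Lemma 2, this proves (6). $\blacksquare$
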